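# Optimality of the Generalized Variant SVM Among Box Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized variant support vector machine (GVSVM) penalizes the bias by $b^2/(2t)$. This removes the equality constraint from the dual, and the standard support vector machine (SVM) is recovered as $t\to\infty$. We ask whether another reformulation could do better. A *box machine* minimizes, over a box of any dimension, a separable convex function plus a quadratic form with matrix $L^TKL+T$. Here $K$ is the kernel matrix, $T\succeq0$, and nothing except $K$ depends on the features. Under a mild condition on the class sizes, we prove that no box machine reproduces the hinge-loss SVM, even on planar data. If $T$ has no more curvature over the box than the GVSVM penalty, the worst-case error of the weight vector on normalized data is $\Omega(1/t)$ for $t\ge1$ and a fixed regularization parameter. The GVSVM attains this order, uniformly in the sample size. We then show that further copies of $K$ overcome the barrier. A chain of $k$ machines coupled through their biases has error $O(t^{-k})$, and no quadratic coupling of $k$ biases has a better order. The chain reaches accuracy $\varepsilon$ with curvature polylogarithmic in $1/\varepsilon$.**

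***Index Terms*—Bias term, box constraints, generalized variant SVM (GVSVM), lower bound, recurrent neural network, support vector machine (SVM).**

## I. Introduction

The support vector machine (SVM) is often trained through its dual problem, in which the bias appears as a single equality constraint. Many solvers begin by removing that constraint.

Let $X=[x_1,\dots,x_l]$ contain the feature vectors, let $y\in\{-1,1\}^l$ contain labels of both signs, and let $c>0$. The standard SVM is

$$\min_{w,b}\ \tfrac12\|w\|^2+c\sum_{i=1}^l\big(1-y_i(w^Tx_i+b)\big)_+ . \tag{1}$$

With $K=X^TX$, $Y=\operatorname{diag}(y)$, and $e$ the all-ones vector, its dual is

$$\min_{u\in[0,c]^l}\ \tfrac12u^TYKYu-e^Tu\quad\text{s.t. } y^Tu=0 . \tag{2}$$

Adding $b^2/(2t)$ to (1) gives the generalized variant SVM (GVSVM) of Mohammadi, Mousavi, and Effati [1], whose dual is

$$\min_{u\in[0,c]^l}\ \tfrac12u^T(YKY+t\,yy^T)u-e^Tu . \tag{3}$$

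Penalized biases were used earlier in [2]–[5], and they remain attractive because projection onto a box is cheap [6]. The authors of [1] study the limit $t\to\infty$ and solve (3) with a symmetric one-layer network. They advise making $t$ as large as possible. Accuracy is thus obtained through large curvature, or equivalently large network weights.

Is this price inherent in removing the constraint, or is it specific to the choice $b^2/(2t)$? For a fixed regular problem, an error of order $1/t$ is classical for the quadratic penalty [7]. It is also classical that exact penalties must in general be nonsmooth [8]. Neither fact answers the question, because a program over a larger box can encode nonsmooth penalties and hard constraints.

For instance, the vectors $u\ge0$ with $y^Tu=0$ are exactly the row and column sums of the nonnegative matrices indexed by positive and negative points. Hence the hard-margin and squared-hinge SVMs have *exact* reformulations with only nonnegativity constraints. This is the pairwise-difference construction behind nearest-point algorithms [9]. One might expect a larger construction of the same kind to handle the hinge loss.

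The closest obstruction we know of is geometric. Simplices cannot be approximated by zonotopes [10], and quantitative versions appear in [11]. Those results do not allow auxiliary variables with a quadratic cost, which make the approximation possible. We need to determine how much curvature it then takes, and we know of no earlier lower bound of this kind.

Our results concern data in the unit ball with an optimal bias in $[-1,1]$. The lower bounds use the class-size condition (6) below.

1. No box machine (Definition 1) reproduces (1), whatever its number of variables.
2. For fixed $c$, the GVSVM has the best tradeoff between error and curvature among all box machines, up to a factor independent of $l$ and of the labels.
3. With $k$ copies of the kernel coupled through their biases, the optimal order of the error is $t^{-k}$ for fixed $k$ and $c$. A chain attains it.

Section II defines box machines and Section III proves the main lower bound. Section IV treats the chain, which Section V illustrates. Sections VI and VII discuss the scope of the results and conclude.

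## II. Box Machines

### A. Formulation

The labels $y$ and the parameter $c$ are fixed throughout.

*Definition 1:* A *box machine* consists of a matrix $L\in\mathbb R^{l\times m}$, a positive semidefinite matrix $T\in\mathbb R^{m\times m}$, a product $Z=I_1\times\dots\times I_m$ of closed intervals, and continuous convex functions $\varphi_j:I_j\to\mathbb R$. These may depend on $y$ and $c$, but not on $X$. The machine solves

$$\min_{z\in Z}\ \tfrac12z^T(L^TKL+T)z+\sum_{j=1}^m\varphi_j(z_j) \tag{4}$$

and outputs $\hat w=XLz$. We require the minimum to be attained. The output is the same for all minimizers.

In primal terms, write $T=M^TM$. The machine trains a regularized linear model without bias on $m$ artificial examples, namely the columns of $XL$ extended by the constant features in $M$. Each example has its own convex loss, given by the conjugate of $\varphi_j$.

The GVSVM has $L=Y$, $T=t\,yy^T$, $I_j=[0,c]$, and $\varphi_j(z_j)=-z_j$. The definition also covers the Lagrangian SVM [4], centering at any fixed weighted mean of the data, pairwise differences, and combinations of these.

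### B. Error and Effective Parameter

The optimal $w^*$ in (1) is unique, but the bias need not be [12]. Let $b^*$ be the optimal bias of least absolute value. A dataset is *normalized* if $\|x_i\|\le1$ for all $i$ and $|b^*|\le1$. Write $\|z\|_T^2=z^TTz$.

*Definition 2:* The *error*, *curvature*, and *effective parameter* of a machine are

$$E=\sup_{X\text{ normalized}}\|\hat w-w^*\|,\qquad \Gamma=\sup_{z,z'\in Z}\|z-z'\|_T^2,\qquad t_{\rm e}=\frac{\Gamma}{(cl)^2}. \tag{5}$$

Translating or rescaling the coordinates of $z$ does not change $\Gamma$. For the GVSVM, $t_{\rm e}=t$.

A lower bound on $E$ does not depend on how the machine chooses its bias. Whatever that choice is, the decision function is wrong by at least $\|\hat w-w^*\|$ somewhere in the unit ball.

Let $l_+$ and $l_-$ be the class sizes. Our lower bounds assume

$$\min(l_+,l_-)\ge n_0,\qquad \max(l_+,l_-)\ge3n_0,\qquad n_0=\lceil 20/c\rceil. \tag{6}$$

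Some such condition is necessary. If the classes are balanced and $cl\le1$, then $w^*=cXy$ on the unit ball, and a one-point box is exact.

## III. Theoretical Study of the Error of Box Machines

We first show that approximating the maximum of $N$ numbers within $\delta$ by a program over a box requires curvature of order $N^2/\delta$. We then show that every accurate box machine provides such an approximation.

### A. Approximating the Maximum

We use Nesterov's $\pi/2$ theorem in its semidefinite dual form.

*Lemma 1 ([13]):* For every positive semidefinite $m\times m$ matrix $Q$, there are $\nu_j\ge0$ such that $Q\preceq\operatorname{diag}(\nu)$ and

$$\sum_j\nu_j\le\frac\pi2\max_{\sigma\in\{-1,1\}^m}\sigma^TQ\sigma .$$

For $N\ge3$, let $\mathcal G=[-1,1]^N\cap\frac1{36}\mathbb Z^N$. The three-point test in the next proof is inspired by the Hlawka and Popoviciu inequalities (see [14]). A random partition supplies the factor $N^2$.

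*Lemma 2:* Let $Z,T,\varphi_j$ be as in Definition 1, with $Z$ bounded, and let $\Lambda\in\mathbb R^{N\times m}$. Put

$$\Psi(h,z)=h^T\Lambda z-\tfrac12\|z\|_T^2-\sum_j\varphi_j(z_j),\qquad H(h)=\max_{z\in Z}\Psi(h,z).$$

If $0<\delta\le10^{-3}$ and $|H(h)-\max_ih_i|\le\delta$ for all $h\in\mathcal G$, then

$$\delta\,\Gamma\ge N^2/(4\cdot10^6).$$

*Proof:* Fix a maximizer $z(h)$ for each $h$, and put

$$g(h)=\Lambda^Th-Tz(h),\qquad f_j(\gamma)=\max_{\xi\in I_j}\big(\xi\gamma-\varphi_j(\xi)\big).$$

By optimality, $z_j(h)$ attains the maximum defining $f_j(g_j(h))$. Let $z^i=z(e_i/2)$, where $e_i$ is the $i$th unit vector. Expanding the square gives

$$H(h)-\Psi(h,z^i)=\tfrac12\|z^i-z(h)\|_T^2+\sum_jB_j^i(h), \tag{7}$$

where

$$B_j^i(h)=f_j(g_j(h))+\varphi_j(z_j^i)-z_j^ig_j(h)\ge0 .$$

*Step 1: Choice of a partition.* Assign each $i\in\{1,\dots,N\}$ independently and uniformly to one of $J_1,J_2,J_3$. Put $\sigma_i=1$ on $J_1$ and $\sigma_i=-1$ elsewhere.

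For each coordinate $j$, fix an ordering of the indices $i$ by increasing $z_j^i$. Let $R_j\ge0$ be the largest sum of the $\sigma_i$ over a prefix or suffix of this ordering, possibly empty. Since $\mathbb E\,2^{\sigma_i}=1$, the martingale maximal inequality gives $\Pr(R_j\ge r)\le2\cdot2^{-r}$. Hence

$$\mathbb ER_j^2\le\sum_{r\ge1}(2r-1)2^{1-r}=6 .$$

Let $W=\operatorname{diag}(|I_j|)$ contain the interval lengths. Lemma 1 gives $WTW\preceq\operatorname{diag}(\nu)$ with $\sum_j\nu_j\le\pi\Gamma/2$.

With probability at least $2/27$, all three parts are nonempty and $J_1$ is a largest one. Conditioning on this event, we can fix a partition into nonempty parts such that

$$|J_1|\ge N/3,\qquad \sum_j\nu_jR_j^2\le\frac{27}{2}\cdot6\cdot\frac\pi2\,\Gamma\le128\,\Gamma. \tag{8}$$

*Step 2: Three test points.* For $\alpha=1,2,3$, let $h^\alpha$ equal $-2/3$ on $J_\alpha$ and $1/3$ elsewhere. Then $h^1+h^2+h^3=0$.

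Fix $i$ and $h\in\{0,h^1,h^2,h^3\}$. Consider the affine function $D(h')=\Psi(h',z^i)-h'_i$, and put $o=e_i/2$ and $d=(h-o)/6$. We have $|D(o)|\le\delta$. Both points $o\pm d$ belong to $\mathcal G$ and have their largest entry at $i$, so $D(o\pm d)\le\delta$. Thus $|D(o+d)-D(o)|\le2\delta$ and $|D(h)|\le13\delta$. Consequently,

$$\Big|H(h)-\Psi(h,z^i)-\big(\max_{i'}h_{i'}-h_i\big)\Big|\le14\delta. \tag{9}$$

If $h=0$, or if $h=h^\alpha$ and $i\notin J_\alpha$, then (7) and (9) give

$$\|z^i-z(h)\|_T\le\sqrt{28\delta},\qquad\sum_jB_j^i(h)\le14\delta. \tag{10}$$

By the triangle inequality, $\|z(h^\alpha)-z(0)\|_T\le2\sqrt{28\delta}$, and $\|z^i-z(h^\alpha)\|_T\le3\sqrt{28\delta}$ for every $i$. Using (7) and (9) again,

$$\sum_jB_j^i(h^1)\ge1-140\delta\qquad(i\in J_1). \tag{11}$$

Put $\gamma^\alpha=g(h^\alpha)-g(0)$ and $\eta=\gamma^1+\gamma^2+\gamma^3$. The matrix $\Lambda$ cancels from this sum, leaving

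$$\eta=-Tv,\qquad v=\sum_\alpha\big(z(h^\alpha)-z(0)\big),\qquad\|v\|_T^2\le1008\,\delta. \tag{12}$$

*Step 3: Comparison of coordinates.* The difference quotients of $f_j$ lie in $I_j$. Hence there are $\theta_j^\alpha\in I_j$, independent of $i$, with

$$B_j^i(h^\alpha)-B_j^i(0)=(\theta_j^\alpha-z_j^i)\gamma_j^\alpha .$$

Since the $B_j^i$ are nonnegative, (10) and (11) imply

$$\sum_j|\theta_j^\alpha-z_j^i||\gamma_j^\alpha|\le28\delta\qquad(i\notin J_\alpha), \tag{13}$$

$$\sum_j|\theta_j^1-z_j^i||\gamma_j^1|\ge1-154\delta\qquad(i\in J_1). \tag{14}$$

Let $\bar\eta_j=\min(|\gamma_j^1|,|\eta_j|)$. By the definition of $\eta$,

$$|\gamma_j^1|\le\min(|\gamma_j^1|,|\gamma_j^2|)+\min(|\gamma_j^1|,|\gamma_j^3|)+\bar\eta_j .$$

For $i\in J_1$ and any $i'\in J_3$,

$$|\theta_j^1-z_j^i|\min(|\gamma_j^1|,|\gamma_j^2|)\le|\theta_j^1-z_j^{i'}||\gamma_j^1|+|\theta_j^2-z_j^{i'}||\gamma_j^2|+|\theta_j^2-z_j^i||\gamma_j^2| .$$

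By (13), the sum over $j$ is at most $84\delta$. The same holds with parts 2 and 3 exchanged.

Therefore $\sum_j|\theta_j^1-z_j^i|\bar\eta_j$ is at least $1-322\delta$ for $i\in J_1$, by (14). It is at most $28\delta$ for $i\notin J_1$, by (13). Summing with the signs $\sigma_i$ gives

$$\sum_j\bar\eta_j\sum_i\sigma_i|\theta_j^1-z_j^i|\ge\frac N3(1-378\delta)\ge\frac N5. \tag{15}$$

*Step 4: Conclusion.* For every $\theta\in I_j$,

$$\sum_i\sigma_i|\theta-z_j^i|=\int_{\min I_j}^{\theta}\sum_{i:\,z_j^i\le\xi}\sigma_i\,d\xi+\int_\theta^{\max I_j}\sum_{i:\,z_j^i>\xi}\sigma_i\,d\xi\le|I_j|R_j .$$

Choose $\omega_j=\pm R_j$ with the sign of $(Tv)_j$. Then (15), (8), and (12) yield

$$\frac N5\le\sum_j|I_j|R_j|\eta_j|=(W\omega)^TTv\le\|W\omega\|_T\|v\|_T\le\sqrt{128\,\Gamma\cdot1008\,\delta}.$$

Squaring proves the lemma. ■

### B. Planar Test Datasets

Assume (6). Negating $X$, $y$, and $L$ changes neither $w^*$ nor $\hat w$, so we may suppose that $l_+\ge l_-$. Put $C=cn_0$ and $N=\lfloor l_+/n_0\rfloor$. Then

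$$20\le C\le20(1+c),\qquad N\ge3,\qquad N\ge cl/(4C). \tag{16}$$

Split the positive points into $N$ groups of at least $n_0$ points each, and mark $n_0$ negative points. For $h\in\mathcal G$, let $V=V(h)$ be the $l\times2$ matrix with rows

- $(1,-h_i)$ for the points of positive group $i$,
- $(0,0)$ for the marked negative points,
- $(-2,0)$ for the other negative points.

Write $p=(\lambda,\tau)^T$ and $\Pi=[\frac34,\frac54]\times[-\frac14,\frac14]$. Let $\Pi_+$ and $\Pi_-$ be the halves of $\Pi$ with $\tau\ge0$ and $\tau\le0$. Define

$$\mu_+=\max_ih_i,\quad\mu_-=\min_ih_i,\quad q_\pm=C(1,-\mu_\pm)^T,\quad\psi_\pm(p)=2C-q_\pm^Tp .$$

For a choice of sign and a point $p\in\Pi_\pm$, put $\zeta=\lambda-\mu_\pm\tau\in[\frac12,\frac32]$ and

$$A=\begin{pmatrix}\lambda/\sqrt{C\zeta}&\tau/\sqrt{C\zeta}\\ \mu_\pm/4&1/4\end{pmatrix},\qquad X=AV^T. \tag{17}$$

The *test datasets* are those in which $p$ is a corner of $\Pi_\pm$. There are eight choices for each $h\in\mathcal G$, so the family is finite. It does not depend on the machine.

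*Lemma 3:* Each dataset (17) is normalized, and

$$w^*=Aq_\pm,\qquad A^Tw^*=p,\qquad\|A\|\le1,\qquad\|A^{-1}\|\le2C .$$

*Proof:* Let $\Phi(r)=\min_bc\sum_i(1-y_i(r_i+b))_+$. Pair the marked negative points with $n_0$ points of a group for which $h_i=\mu_\pm$. Adding the two hinge losses in each pair shows that $\Phi(Vp')\ge\psi_\pm(p')$ for all $p'\in\mathbb R^2$.

At $p'=p$, equality holds with $b=1-\zeta\in[-\frac12,\frac12]$. Indeed, $\zeta$ is the smallest score of a positive point, and $-2\lambda+b\le-1$. Only the marked points therefore incur loss, and their total loss is $C(2-\zeta)=\psi_\pm(p)$.

The objective of (1) is thus at least $\frac12\|w\|^2+2C-q_\pm^TA^Tw$. This bound is minimized by $w=Aq_\pm=(\sqrt{C\zeta},0)^T$. Since $A^Tw=p$, the bound is attained there. Hence $w^*=Aq_\pm$ and $|b^*|\le\frac12$.

The entries of $Vp$ have absolute value at most $5/2$, and $C\zeta\ge10$. So $\|x_i\|^2\le\frac58+\frac14<1$. Finally, the Frobenius norm of $A$ is less than one and $\det A=\frac14\sqrt{\zeta/C}$. This gives $\|A^{-1}\|\le4\sqrt{2C}\le2C$. ■

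For a box machine with bounded $Z$, define its loss as a function of the scores by

$$\hat\Phi(r)=\max_{z\in Z}\Big(-r^TLz-\tfrac12\|z\|_T^2-\sum_j\varphi_j(z_j)\Big).$$

*Lemma 4:* Suppose that $0<\varepsilon\le1/16$ and $\|\hat w-w^*\|\le\varepsilon$ on every test dataset. Then

$$H(h)=\frac8C\Big[\hat\Phi\big(V(h)(1,\tfrac18)^T\big)-\hat\Phi\big(V(h)(1,0)^T\big)\Big] \tag{18}$$

satisfies $|H(h)-\max_ih_i|\le208\,\varepsilon$ on $\mathcal G$.

*Proof:* Fix $h$. Put $\hat\psi(p)=\hat\Phi(Vp)$, which is convex, and $\psi=\max(\psi_+,\psi_-)$, which equals $\psi_\pm$ on $\Pi_\pm$.

Consider one of the eight test datasets, with corner $p$ and machine solution $z$. Let $\hat p=A^T\hat w$ and $\hat q=V^TLz=A^{-1}\hat w$. By Lemma 3,

$$\|\hat p-p\|\le\varepsilon,\qquad\|\hat q-q_\pm\|\le2C\varepsilon .$$

Optimality in (4) says that $z$ attains the maximum defining $\hat\Phi(X^T\hat w)=\hat\psi(\hat p)$. Hence $-\hat q$ is a subgradient of $\hat\psi$ at $\hat p$.

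Define the offset $\beta=\hat\psi(\hat p)-\psi_\pm(\hat p)$. Every $p'$ within $\varepsilon$ of $\Pi$ is within distance one of $\hat p$, so

$$\hat\psi(p')\ge\psi_\pm(p')+\beta-2C\varepsilon. \tag{19}$$

Evaluate (19) at the other points $\hat p$. Offsets with the same sign choice differ by at most $2C\varepsilon$. At a corner with $\tau=0$, we have $|\psi_+(\hat p)-\psi_-(\hat p)|\le2C\varepsilon$. Its offset is therefore at most $4C\varepsilon$ below any offset of the other sign choice. So any two of the eight offsets differ by at most $6C\varepsilon$.

Let $\bar\beta$ be the largest offset. Using $\|q_\pm\|\le2C$, we obtain

$$\hat\psi\ge\psi+\bar\beta-8C\varepsilon\ \text{ on }\Pi,\qquad\hat\psi(\hat p)\le\psi(p)+\bar\beta+2C\varepsilon\ \text{ for each corner}. \tag{20}$$

Now let $p_0$ be $(1,0)^T$ or $(1,\frac18)^T$. Write $p_0$ as a convex combination of the corners of $\Pi_+$, and let $\tilde p$ be the same combination of the corresponding points $\hat p$. Then $\|\tilde p-p_0\|\le\varepsilon$ and

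$$\hat\psi(\tilde p)\le\psi(p_0)+\bar\beta+2C\varepsilon .$$

The point $p'=p_0+(p_0-\tilde p)/(16\varepsilon)$ lies in $\Pi$ at distance at least $1/16\ge\varepsilon$ from the boundary. Comparing support functions shows that it lies in the convex hull of the eight points $\hat p$. Since $\psi$ varies by at most $C$ on $\Pi$,

$$\hat\psi(p')\le\psi(p_0)+C+\bar\beta+2C\varepsilon .$$

As $p_0=(\tilde p+16\varepsilon p')/(1+16\varepsilon)$, convexity and (20) give

$$-8C\varepsilon\le\hat\psi(p_0)-\psi(p_0)-\bar\beta\le18C\varepsilon .$$

Subtract these bounds for the two choices of $p_0$, and use $\psi(1,\frac18)-\psi(1,0)=C\mu_+/8$. ■

### C. The Lower Bound

*Theorem 1:* Under (6), every box machine has $E>0$. If $t_{\rm e}<\infty$, then

$$E\ge\frac{\kappa}{1+(1+c)\,t_{\rm e}},$$

where $\kappa>0$ is an absolute constant. Both claims hold even if $E$ is taken only over planar normalized datasets.

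*Proof:* Shrink $Z$ to a bounded box containing one solution for each test dataset. This preserves the outputs on those datasets and does not increase $\Gamma$. We may therefore assume that $Z$ is bounded and $\Gamma$ is finite.

Let $\varepsilon>0$ be any upper bound on the test errors, and suppose that $208\varepsilon\le10^{-3}$. In (18), the first argument of $\hat\Phi$ is affine in $h$, and the second does not depend on $h$. After linear and constant terms are absorbed into the rescaled $\varphi_j$, the function $H$ has the form required by Lemma 2, with $8T/C$ in place of $T$. Lemmas 2 and 4 and (16) give

$$208\,\varepsilon\cdot\frac{8\Gamma}{C}\ge\frac{(cl)^2}{16C^2\cdot4\cdot10^6},\qquad\text{so}\qquad\varepsilon(1+c)\,t_{\rm e}\ge10^{-13}.$$

If instead $208\varepsilon>10^{-3}$, then $\varepsilon>10^{-13}$. Both claims follow with $\kappa=10^{-13}$. ■

## IV. Chained Neural Network and Its Error

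A box machine uses the kernel through the single term $L^TKL$. We now allow $k$ copies of it. The case $k=1$ will show that Theorem 1 is tight.

### A. Network With $k$ Blocks

*Definition 3:* Fix a positive semidefinite $k\times k$ matrix $S$ and a vector $\theta\in\mathbb R^k$, both independent of $X$. The *$k$-block machine* solves

$$\min_{u\in[0,c]^{kl}}\ \tfrac12u^T\hat Ku-e^Tu,\qquad\hat K=I_k\otimes YKY+S\otimes yy^T. \tag{21}$$

For the blocks $u^1,\dots,u^k$ of a solution, put $w_j=XYu^j$, $s_j=y^Tu^j$, and $b_j=(Ss)_j$. The output is $\hat w=\sum_j\theta_jw_j$.

The $w_j$ do not depend on the choice of solution. We define $E$ and $t_{\rm e}$ by (5), with $T=S\otimes yy^T$. Thus

$$t_{\rm e}=\max_{\sigma\in\{-1,1\}^k}\sigma^TS\sigma\ge\operatorname{tr}S .$$

Diagonal matrices $S$ give every fixed linear extrapolation from $k$ GVSVM solutions. For any $S$, the solutions of (21) are the equilibria of the network of [1] with the new weight matrix,

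$$\dot u=-u+P\big(u-(\hat Ku-e)\big), \tag{22}$$

where $P$ clips each coordinate to $[0,c]$.

The *chain* is the choice $S_{jj'}=t\min(j,j')$ with output $w_k$. Its primal penalty is $\frac1{2t}\sum_j(b_j-b_{j-1})^2$, where $b_0=0$. This borrows the recentering of the proximal point method [15], but all stages form one symmetric program. Its effective parameter is $tk(k+1)(2k+1)/6\le tk^3$.

### B. Error Analysis

Let $[a_i^-,a_i^+]$ be $[0,c]$ if $y_i=1$ and $[-c,0]$ otherwise. For $a$ in the product of these intervals and $b\in\mathbb R$, put $w=Xa$, $F_i=w^Tx_i+b$, and $s=e^Ta$. Call $(a,b)$ *stationary* if

$$a_i=a_i^+\ \text{ whenever }F_i<y_i,\qquad a_i=a_i^-\ \text{ whenever }F_i>y_i .$$

By the Karush–Kuhn–Tucker conditions, the solutions of (1) correspond to the stationary pairs with $s=0$. Likewise, $u$ solves (21) exactly when every $(Yu^j,b_j)$ is stationary. Put $\rho=\max(1,1/c)$.

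*Lemma 5:* On a normalized dataset, every stationary pair satisfies:

1. $s(b^*-b)\ge0$ and $\|w-w^*\|\le|s|$;
2. if $0\le b<b^*$, then $b^*-b\le\rho s$.

*Proof:* Take a stationary pair $(a^*,b^*)$ with $e^Ta^*=0$. For every $i$ we have $(a_i-a_i^*)(F_i-F_i^*)\le0$. Summing gives

$$\|w-w^*\|^2\le s(b^*-b).$$

This proves the first claim when $|b^*-b|\le\|w-w^*\|$. Otherwise all $F_i-F_i^*$ have the same strict sign. The differences $a_i-a_i^*$ then have a common sign, so $\|w-w^*\|\le\sum_i|a_i-a_i^*|=|s|$.

For the second claim, we have $s\ge0$ and may assume that $b^*-b>s$. Then $F_i<F_i^*$ for all $i$. Define $\bar a_i=a_i^+$ if $F_i^*\le y_i$, and $\bar a_i=a_i^-$ otherwise. Stationarity gives $a_i\ge\bar a_i$.

The left derivative of the objective (1) in $b$ at $(w^*,b^*)$ is $-\sum_i\bar a_i$. It is strictly negative, because the objective is piecewise linear in $b$ and $b^*>0$ is the smallest optimal bias. It is also an integer multiple of $c$. Hence $s\ge\sum_i\bar a_i\ge c\ge c(b^*-b)$. ■

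*Theorem 2:* For every $t>0$ and $k\ge1$, the chain satisfies

$$E\le\frac1{t\,(1+t/\rho)^{k-1}} .$$

On every normalized dataset, the distance from $b_k$ to an optimal bias of (1) is at most $\rho$ times this bound.

*Proof:* By symmetry, assume that $b^*\ge0$. Put $d_j=b^*-b_j$, so that $d_0=b^*$. Lemma 5 and the form of $S$ give

$$s_jd_j\ge0,\qquad d_{j-1}=d_j+t\sum_{j'\ge j}s_{j'}\qquad(1\le j\le k). \tag{23}$$

If $s_k=0$, then $(w_k,b_k)$ solves (1). If $s_k<0$, backward induction in (23) gives $d_0<0$, which is impossible.

If $s_k>0$, the same induction gives $s_j\ge0$ for all $j$ and $0\le d_k<\dots<d_0$. Thus $d_{k-1}\ge ts_k$. For $1\le j<k$, Lemma 5 gives $s_j\ge d_j/\rho$, and hence $d_{j-1}\ge(1+t/\rho)d_j$. Therefore

$$1\ge d_0\ge t(1+t/\rho)^{k-1}s_k .$$

Finally, Lemma 5 gives $\|w_k-w^*\|\le s_k$ and $d_k\le\rho s_k$. ■

For $k=1$ the chain is the GVSVM, so Theorems 1 and 2 give the following result.

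*Corollary 1:* Under (6), the infimum of $E$ over all box machines with $t_{\rm e}\le t$ lies between

$$\frac{\kappa}{1+(1+c)t}\qquad\text{and}\qquad\frac1t .$$

For $t\ge1$, the GVSVM is therefore optimal within a factor $O(1+c)$, independent of the sample size and the labels.

The chain is in turn optimal within its own class.

*Theorem 3:* Under (6), every $k$-block machine has

$$E\ge\big(32(1+t_{\rm e})\big)^{-k}.$$

*Proof:* Let $\beta=1/(5\sqrt k)$ and $r\in[\frac14,\frac12]$. Place all points with label $\pm1$ at $(\beta\pm\frac12,\sqrt r)^T$, which lies in the unit disk.

For $|s|\le2$, spread the total multiplier $2-\beta s\pm s/2\in[0,4]$ evenly over the class with label $\pm1$. This is feasible by (6) and gives $w=(2,s\sqrt r)^T$. With $b=-2\beta-rs$, all $F_i$ equal $y_i$, so the pair is stationary. Taking $s=0$ shows that $w^*=(2,0)^T$ and that the dataset is normalized.

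The vector $(s_1,\dots,s_k)^T=-2\beta(S+rI)^{-1}e$ has norm at most $8/5$ and satisfies $(Ss)_j=-2\beta-rs_j$. It therefore yields a solution of (21), with output

$$\hat w=\big(2e^T\theta,\ -2\beta\sqrt r\ \theta^T(S+rI)^{-1}e\big)^T .$$

If $e^T\theta<\frac12$, the error exceeds one. Otherwise, $\theta^T(S+rI)^{-1}e$ is the ratio of a polynomial in $r$ to $\det(S+rI)$. This polynomial has degree $k-1$ and leading coefficient $e^T\theta\ge\frac12$.

By Chebyshev's theorem, a monic polynomial of degree $k-1$ has absolute value at least $16^{1-k}$ somewhere on an interval of length $\frac14$. Moreover, $\det(S+rI)\le(1+t_{\rm e})^k$. Hence, for some $r$,

$$\|\hat w-w^*\|\ge\frac{16^{1-k}}{10\sqrt k\,(1+t_{\rm e})^k}\ge\big(32(1+t_{\rm e})\big)^{-k}.\qquad■$$

### C. Comparison of the Machines

For $0<\varepsilon<1$, take $t=\rho$ and $k=1+\lceil\log_2(1/\varepsilon)\rceil$ in Theorem 2. The equilibria of (22) then give both the weight vector and the bias within $\varepsilon$. Every entry of $\hat K$ has absolute value at most $1+\rho k$.

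In contrast, a box machine with $m$ intervals of length at most $c$ has $\Gamma\le(cm)^2\max_jT_{jj}$. For fixed $c$ and small $\varepsilon$, Theorem 1 forces a weight of size $\Omega\big((l/m)^2/\varepsilon\big)$. Table I summarizes the bounds.

**TABLE I.** Cost of error $\varepsilon\to0$ on normalized data, under (6) and for fixed $c$

| Machine | Variables | Effective parameter |
|---|---|---|
| GVSVM | $l$ | $\Theta(1/\varepsilon)$ |
| Any box machine | arbitrary | $\Omega(1/\varepsilon)$ |
| Best $k$-block machine, $k$ fixed | $kl$ | $\Theta(\varepsilon^{-1/k})$ |
| Chain with $t=\rho$ | $O(l\log(1/\varepsilon))$ | $O(\log^3(1/\varepsilon))$ |

## V. Toy Example

Take the dataset in the proof of Theorem 3 with $r=\frac12$, and the chain with $t=\frac12$. Then $d_j=ts_j$, and (23) becomes $d_{j-1}=d_j+\sum_{j'\ge j}d_{j'}$.

The relative bias errors for $k=1,2,3,4$ are exactly $1/2$, $1/5$, $1/13$, and $1/34$, the reciprocals of alternate Fibonacci numbers. Ten blocks give $1/10946$ with no entry of $S$ above $5$. The GVSVM has relative bias error $1/(1+2t)$ on this dataset, so it needs $t=5472.5$ for the same accuracy.

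## VI. Discussion

Theorem 1 requires the reformulation to be fixed before the features are seen. Some restriction of this kind is unavoidable, since a method that already knows the optimal hyperplane can move the origin onto it. The theorem does not cover adaptive recentering or nonlinear transformations of $K$. Nor does it cover nonsymmetric networks with a multiplier neuron, such as that of Xia and Wang [16].

Theorem 3 is narrower, since it covers only copies of the SVM coupled through their biases. We have not determined the best order for general matrices $\sum_{j=1}^kL_j^TKL_j+T$ with $k\ge2$.

All our bounds concern exact minimizers and curvature, rather than running time. We have not optimized $\kappa$ or the dependence on large $c$.

## VII. Conclusion

Under condition (6), no box machine removes the equality constraint of the hinge-loss SVM exactly, although pairwise differences do so for the hard-margin and squared-hinge problems. On normalized data and for fixed $c$, the $1/t$ error of the GVSVM is the best order that any box machine of the same curvature can achieve. Additional artificial examples, constant features, and other convex losses cannot improve it. Each further copy of the kernel in a chain gains one order, and no quadratic coupling of the biases gains more.
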